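# Optimal Agnostic Policy Improvement for Smooth Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a reduction to regression can come to the best smooth policy for online sequence prediction when no policy reproduces the expert. For policies that are $\gamma$-Lipschitz in the previous action, the policy improvement theorem of Le et al. (2016) certifies progress only when $\gamma<1/2$, and it does not compare the result with the best policy. We give a reduction with the same deterministic update whose improvement bound has no distribution drift term. The bound holds for every $\gamma\le1$ and concerns a convex potential that dominates the imitation loss. Under squared loss and horizon $T$, the last iterate is within a factor $\sum_{j<T}\gamma^{2j}$ of the best policy, up to an arbitrarily small additive error. For $\gamma<1$, the number of iterations is bounded independently of $T$. The factor is exactly optimal: no learner with polynomially many samples and regression calls improves it, and neither does any polynomial-time learner if one-way functions exist.

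## 1. Introduction

A policy that steers a camera from noisy measurements usually feeds its last action back as an input. This makes its motion smooth, but it also lets errors persist. A policy that predicts each expert action well from the preceding one may therefore do poorly when run on its own.

Le, Kang, Yue and Carr (2016) address this with SIMILE, which repeatedly trains a policy $\hat\pi$ by regression and replaces the current policy $\pi$ by $\pi'=(1-\beta)\pi+\beta\hat\pi$. Their main result, Theorem 5.6, concerns the roll-out loss $J$. If the loss is convex and $L$-Lipschitz, and the policies contract the previous action by a factor $\gamma<1$, then

$$J(\pi')-J(\pi)\le \frac{\beta\gamma DL}{(1-\beta)(1-\gamma)}-\beta\Delta. \tag{1}$$

Here $D$ is the largest distance between $\hat\pi$ and $\pi$ on the states visited by $\pi$, and $\Delta$ is the loss that $\hat\pi$ saves on those states.

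The horizon does not appear in (1), but two gaps remain. First, $\Delta\le DL$, so the right side is never negative when $\gamma\ge1/2$. This excludes strong smoothing. Second, even for small $\gamma$, the bound does not say how good the policy is when progress stops.

We address both gaps with a reduction called REMIX (**RE**laxation and **MIX**ing). The central quantity is

$$\Gamma=1+\gamma^2+\dots+\gamma^{2(T-1)},$$

which is below $1/(1-\gamma^2)$ for $\gamma<1$ and equals $T$ for $\gamma=1$. Our results are as follows.

- We prove a policy improvement bound with no drift term, for every convex Lipschitz loss and every $\gamma\le1$. It applies to a potential that upper bounds $J$ (Theorem 5.3).
- For squared loss, the last iterate satisfies $J(\pi_N)\le\Gamma J^*+O(\varepsilon)$, where $J^*$ is the best loss in the convex hull of the policy class. We assume nothing about the expert (Corollary 5.4).
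- We show that no efficient learner achieves a factor below $\Gamma$, even if it may output predictors outside the class (Theorems 5.6 and 5.7).
- For absolute, Huber and related losses, we obtain a factor of the optimal order $1/(1-\gamma)$.

## 2. Problem Formulation

Let $\mathcal X$ be a context space. Let $\mathcal A\subset\mathbb R^k$ be a compact convex action set of diameter at most $R$. All norms are Euclidean, and $T\ge2$.

A *demonstration* $\omega=(a_0,x_{1:T},y_{1:T})$ consists of an initial action, exogenous contexts, and expert actions $y_t\in\mathcal A$. It is drawn from an arbitrary distribution. A *policy* is a map $\pi:\mathcal X\times\mathcal A\to\mathcal A$, and its *roll-out* is $a_t=\pi(x_t,a_{t-1})$.

The demonstration determines convex losses $\ell_t:\mathbb R^k\to\mathbb R$. At each $a\in\mathcal A$ we fix a subgradient $g_t(a)$, and we assume $\|g_t(a)\|\le L$. As in the proof of (1), the loss at time $t$ depends on the learner only through its current action. The goal is to minimize

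$$J(\pi)=\mathbb E_\omega\,\frac1T\sum_{t=1}^T\ell_t(a_t).$$

We use $J$ in the same way for any other rule that produces action sequences. Measurability and integrability are assumed throughout.

### 2.1 Smooth Policy Class and Imitation Losses

**Condition 1 (Stability).** For a known $\gamma\in(0,1]$, every $\pi$ in the class $\Pi$ satisfies
$$\|\pi(x,a)-\pi(x,a')\|\le\gamma\|a-a'\|\qquad\text{for all }x,a,a'.$$

The cases $\gamma=1$ and $\gamma<1$ are the two stability conditions of Le et al. The condition passes to the convex hull $\bar\Pi$ of $\Pi$, as does their curvature bound. Our benchmark is $J^*=\inf_{\pi\in\bar\Pi}J(\pi)$.

**Example 2.1 (Squared loss).** Take $\ell_t(a)=\|a-y_t\|^2$, with $g_t(a)=2(a-y_t)$ and $L=2R$.

**Example 2.2 (Subquadratic losses).** Take any convex loss of the form $\ell_t(a)=\psi(\|a-y_t\|^2)$, where $\psi$ is concave, nondecreasing and $\psi(0)=0$. This includes $\|a-y_t\|^p$ for $1\le p\le2$, and the Huber loss.

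## 3. Related Work

Behavior cloning regresses $y_t$ on $(x_t,y_{t-1})$. Under squared loss, its worst-case approximation factor for long horizons has order $(1-\gamma)^{-2}$ (Section 6).

**Iterative Reductions.** Conservative policy iteration (Kakade & Langford, 2002) and SEARN (Daumé et al., 2009) mix policies, while DAgger (Ross et al., 2011) aggregates data. Cheng & Boots (2018) show that the last iterate of data aggregation converges below a stability threshold and can diverge above it. The benchmark in these analyses of aggregation is a supervised error on the learner's states, rather than $J^*$. Tu et al. (2022) analyze deterministic mixing under incremental stability, with theorems stated for an expert inside the class. Viano et al. (2026) instead assume that the expert's value function is realizable. These works allow more general dynamics than we do.

**Misspecified Sequence Models.** Rohatgi et al. (2025) study the computational price of misspecification for stochastic token models under squared Hellinger distance. For binary autoregressive linear models, Jiang et al. (2026) show that the optimal factor for efficient *proper* learning has order $\sqrt T$. They leave unrestricted outputs open. We ask their question for a different model and loss, and neither set of results implies the other.

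**Convex Relaxations.** The closest technical work is that of Tobenkin, Manchester and Megretski (2017). They bound simulation error by a Lagrangian relaxation whose multiplier is proportional to the deviation from the data. Our relaxation (2) is a time-weighted form of theirs. Their Theorem 4 shows that the relaxation is an upper bound and that its minimum is zero on realizable data. It gives no approximation factor on other data.

The constant $1/(1-\gamma^2)$ is also familiar from the squared error of projected fixed points in dynamic programming (Tsitsiklis & Van Roy, 1999). Using the output error as a descent direction, without differentiating through the recursion, goes back at least to Landau (1976).

**Our Contributions.** We determine weights for which the relaxation is within a factor $\Gamma$ of the loss on all data. We then minimize it by regression at a horizon-free rate, and prove that the factor is optimal. The optimization combines entropic smoothing (Nesterov, 2005) with conditional and functional gradient steps (Frank & Wolfe, 1956; Mason et al., 1999).

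## 4. Relaxed Imitation Learning Algorithm

REMIX keeps the policy update of SIMILE and changes how the regression data are generated.

**Relaxed Loss.** Fix weights $w_t\in[1,W]$, to be chosen in Lemma 5.1. For $z,z'\in\mathcal A$, define

$$\phi_t^\pi(z,z')=\ell_t(z')+w_t\langle g_t(z'),\,\pi(x_t,z)-z'\rangle. \tag{2}$$

This is affine in $\pi$, and it equals the true loss along the roll-out of $\pi$. Maximizing its sum over all paths therefore gives a convex upper bound on the loss. We use a smoothed version of that maximum.

**Parameters.** Given an accuracy $0<\varepsilon\le WLR$, set

$$B=\frac{WLR}{\varepsilon},\quad M=(1+12B)^k,\quad \tau=\frac{\varepsilon}{4\log M},\quad \eta=\frac{WR^2}{2\varepsilon},\quad \beta_0=\frac1{4B^2\log M}.$$

Let $G\subset\mathcal A$ be a net of radius $R/(6B)$ with $|G|\le M$. A maximal separated subset has this size by the standard volume bound.

**Potential.** Let $\mathcal M$ be the polytope of tuples $\mu=(\mu_1,\dots,\mu_T)$ such that:

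- $\mu_1$ is a distribution on $\{a_0\}\times G$, and $\mu_t$ is a distribution on $G\times G$ for $t\ge2$;
- the second marginal of $\mu_t$ equals the first marginal of $\mu_{t+1}$.

Every such tuple gives the laws of the consecutive pairs of a Markov path started at $a_0$. Writing $\mathrm{Ent}$ for Shannon entropy, define

$$F_\omega(\pi,\mu)=\frac1T\sum_{t=1}^T\Big(\mathbb E_{\mu_t}\phi_t^\pi+\tau\,\mathrm{Ent}(\mu_t)\Big),\qquad \Psi(\pi)=\frac\varepsilon2+\mathbb E_\omega\max_{\mu\in\mathcal M}F_\omega(\pi,\mu).$$

The function $\Psi$ is convex. For each $\omega$, the maximizer $\mu^\pi$ is unique by strict concavity. Regularizing each pair separately, rather than the whole path, is what makes the step size horizon-free.

**Feedback Generation.** To produce one training example, draw a demonstration $\omega$, a uniform time $t$, and a pair $(z,z')\sim\mu^\pi_t$. The example has weight $w_t$, state $s=(x_t,z)$, and target
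$$\hat a=\pi(s)-\eta\,g_t(z').$$
Targets may lie outside $\mathcal A$. No further expert queries are needed. We write $\mathbb E^\pi$ for expectation over this draw, and define the regression risk

$$\mathcal R_\pi(\hat\pi)=\frac1{2\eta}\,\mathbb E^\pi\big[w_t\|\hat\pi(s)-\hat a\|^2\big].$$

> **Algorithm 1: REMIX**
>
> 1. Choose any $\pi_0\in\Pi$.
> 2. For $n=1,\dots,N$:
>    - Generate examples from $\pi_{n-1}$ as above.
>    - Train $\hat\pi_n\in\Pi$ with $\mathcal R_{\pi_{n-1}}(\hat\pi_n)\le\inf_\Pi\mathcal R_{\pi_{n-1}}+\varepsilon_{\rm reg}$.
>    - Set $\pi_n=(1-\beta_0)\pi_{n-1}+\beta_0\hat\pi_n$.
> 3. Return $\pi_N$.

The output is a deterministic stationary policy in $\bar\Pi$, and the net is used only during training. Finding $\mu^\pi$ is a concave maximization in at most $TM^2$ variables. This size is polynomial for fixed $k$, as in camera control, but exponential in $k$. Section 5.3 treats large $k$.

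## 5. Theoretical Results

Condition 1 is assumed throughout. Proofs appear in the supplementary material.

### 5.1 Tightness of the Relaxation

The key fact is that no path makes the relaxed loss much larger than the true loss.

**Lemma 5.1.** Consider either of the following settings.

- **(a)** Squared loss, with $w_t=\sum_{j=0}^{T-t}\gamma^{2j}$ and $W=C=\Gamma$.
- **(b)** A subquadratic loss and $\gamma<1$, with $w_t=W=\frac1{1-\gamma}$ and $C=\frac{1+\gamma}{1-\gamma}$.

For every demonstration, every $\pi\in\bar\Pi$ with roll-out $a_{1:T}$, and every path $z_{1:T}\in\mathcal A^T$ with $z_0=a_0$,
$$\sum_{t=1}^T\phi^\pi_t(z_{t-1},z_t)\le C\sum_{t=1}^T\ell_t(a_t).$$

**Lemma 5.2.** For any convex Lipschitz losses and any weights in $[1,W]$, every $\pi\in\bar\Pi$ satisfies $J(\pi)\le\Psi(\pi)$. In the settings of Lemma 5.1, also $\Psi(\pi)\le CJ(\pi)+\varepsilon$.

### 5.2 Policy Improvement

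Let $\Psi^*=\inf_{\bar\Pi}\Psi$. The next theorem is our replacement for (1).

**Theorem 5.3 (Policy Improvement Without Drift).** Take any convex Lipschitz losses and any weights in $[1,W]$. Let $\pi\in\bar\Pi$, $\hat\pi\in\Pi$, $0<\beta\le\beta_0$, and $\pi'=(1-\beta)\pi+\beta\hat\pi$. Then

$$\Psi(\pi')-\Psi(\pi)\le\beta\big(\mathcal R_\pi(\hat\pi)-\mathcal R_\pi(\pi)\big). \tag{3}$$

Moreover, the gain available to the regressor is at least the global optimality gap, up to $\varepsilon$:

$$\inf_{\hat\pi\in\Pi}\mathcal R_\pi(\hat\pi)-\mathcal R_\pi(\pi)\le-\big(\Psi(\pi)-\Psi^*\big)+\varepsilon. \tag{4}$$

By (3), every decrease in regression risk decreases the potential. By (4), such a decrease is available until the policy is near a global minimum of the potential. Unlike (1), the theorem tracks $\Psi$ rather than $J$. Section 6 shows that $J$ itself cannot have both properties.

**Corollary 5.4 (Monotonic Improvement and Agnostic Guarantee).** Put $E_n=\Psi(\pi_n)-\Psi^*-\varepsilon-\varepsilon_{\rm reg}$. Algorithm 1 satisfies $E_n\le(1-\beta_0)E_{n-1}$. In the settings of Lemma 5.1, after
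$$N=\lceil\beta_0^{-1}\log(2B)\rceil=O\big(kB^2\log^2(2B)\big)$$
iterations,
$$J(\pi_N)\le C\,J^*+3\varepsilon+\varepsilon_{\rm reg}. \tag{5}$$
If $\Pi$ is finite, empirical least squares on $\lceil32B^2\log(2N|\Pi|/\delta)\rceil$ fresh independent examples per round gives $\varepsilon_{\rm reg}\le\varepsilon$ in all rounds, with probability at least $1-\delta$.

For squared loss and $\gamma<1$, we have $C\le1/(1-\gamma^2)$ and $B\le2R^2/((1-\gamma^2)\varepsilon)$. The factor, the number of rounds, and the number of examples are then all bounded independently of $T$.

### 5.3 High-Dimensional Actions

The net can be avoided if $\Pi$ is convex and the predictor may keep extra memory. We use a causal form of stacked sequential learning (Cohen & Carvalho, 2005).

Take setting (a) of Lemma 5.1, and put $z^0_t=z^n_0=a_0$ for all $t$ and $n$. At stage $n$, choose $\hat\pi_n\in\Pi$ to minimize
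$$\mathbb E_\omega\frac1T\sum_{t=1}^T w_t\|\hat\pi(x_t,z^{n-1}_{t-1})-y_t\|^2$$
to within $\varepsilon_{\rm reg}$. Then set $z^n_t=\hat\pi_n(x_t,z^{n-1}_{t-1})$. The sequence $z^n$ can be computed online from the contexts while storing $n$ actions. In general it is not the roll-out of a member of $\Pi$.

**Proposition 5.5.** For convex $\Pi$ and any dimension $k$,
$$\frac1N\sum_{n=1}^NJ(z^n)\le\Gamma J^*+\frac{\Gamma R^2}{N}+2R\sqrt{\Gamma\varepsilon_{\rm reg}}.$$

### 5.4 Optimality of the Approximation Factor

We first consider learners that access a finite indexed class through an optimization oracle, in the spirit of Hazan & Koren (2016). A *black-box learner* receives $m$ independent demonstrations and makes $N$ adaptive calls. Each call does one of two things:

- It names a policy by its index.
- It submits finitely many states $s_i$ with arbitrary loss functions $f_i$, and requests the first minimizer over $\Pi$ of $\sum_if_i(\pi(s_i))$.

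The answer is the index and full description of that policy. Computation is unlimited, and the output may be any predictor of action sequences from contexts. Algorithm 1 is such a learner.

**Theorem 5.6 (Oracle Lower Bound).** Fix $\gamma\in(0,1]$ and integers $T,K\ge2$, and put $v=(\Gamma-1)/(\Gamma T)$. For every black-box learner there is a squared-loss instance with $\mathcal A=[-1,1]$ and $K^2$ indexed policies, each affine in the previous action and satisfying Condition 1, such that
$$\min_{\pi\in\Pi}J(\pi)\le v,\qquad \mathbb E\,J(\text{output})\ge\Gamma v-\frac{m+8N}{K}.$$

Thus any factor below $\Gamma$, at a small enough constant additive error, requires $m+N=\Omega(\sqrt{|\Pi|})$. Corollary 5.4 attains the factor $\Gamma$ with $m+N=O(\log|\Pi|)$. The barrier remains when the class is convex and completely known.

**Theorem 5.7 (Computational Lower Bound).** Assume one-way functions exist. Fix a rational $\gamma\in(0,1]$, an integer $T\ge2$, and $1\le C'<\Gamma$. There are a constant $\varepsilon>0$ and convex classes $\Pi_n$ satisfying Condition 1, on unit balls of dimension $O(n^2)$, with the following properties.

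1. Policy evaluation and weighted least squares over $\Pi_n$ take polynomial time.
2. Under squared loss, no polynomial-time learner that outputs a polynomial-time predictor achieves $\mathbb E\,J(\text{output})\le C'J^*+\varepsilon$ for all demonstration distributions and all large $n$.

*Remark (Other losses).* The construction of Theorem 5.6 gives the lower bound $\Gamma-1$ for every nonzero subquadratic loss. This tends to $\gamma^2/(1-\gamma^2)$ as $T\to\infty$, so the factor in setting (b) has the optimal order as $\gamma\to1$. For arbitrary convex Lipschitz losses, the same construction rules out every finite factor. Some restriction on the loss is therefore needed in (5). Both claims are proved in Section A.6.

## 6. Examples

We report no experiments. Two examples that can be solved in closed form illustrate the results. Both use squared loss, $\mathcal A=[-1,1]$, $a_0=y_t=0$, and a convex class $\{\pi_\theta:\theta\in[0,1]\}$.

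**Behavior Cloning versus REMIX.** Let $\gamma<1$ and $\kappa=(1+\gamma)/(1-\gamma)$. Take $T$ even, $x_t=(-1)^t$, and
$$\pi_\theta(x,a)=\gamma a+(1-\gamma)\big(\theta+(1-\theta)x\big).$$
The cloning risk is $(1-\gamma)^2(\theta^2+(1-\theta)^2)$, so cloning selects $\theta=1/2$. The roll-out approaches $\theta+(1-\theta)(-1)^t/\kappa$. Hence $J(\pi_\theta)\to\theta^2+(1-\theta)^2/\kappa^2$ as $T\to\infty$, and cloning loses a factor of at least $\kappa^2/4$ against $\theta=0$. At $\gamma=0.9$ this exceeds $90$, whereas $\Gamma<5.3$.

This is the worst order for cloning. On any instance, with $y_0=a_0$, the one-step residual at time $t$ differs from $a_t-y_t$ by at most $\gamma\|a_{t-1}-y_{t-1}\|$. The cloning risk therefore lies between $(1-\gamma)^2J$ and $(1+\gamma)^2J$.

**Loss versus Potential.** Take $x_t=t$ and
$$\pi_\theta(1,a)=\theta,\qquad \pi_\theta(2,a)=\gamma(1-\theta)a,\qquad \pi_\theta(t,a)=\gamma a\quad(t\ge3).$$
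Then $TJ(\pi_\theta)=\theta^2\big(1+(\Gamma-1)(1-\theta)^2\big)$, so $J^*=0$. The derivative is $2\theta\big(1+(\Gamma-1)(1-\theta)(1-2\theta)\big)$. If $\Gamma>9$, it is negative at $3/4$ and positive at $1$. So $J$ has a strict local minimum with positive loss. From that policy, every sufficiently small interpolation toward another member of the class increases $J$.

## 7. Conclusion

With suitably chosen regression data, deterministic policy interpolation has a global agnostic guarantee throughout the stable range $\gamma\le1$. For squared loss, the best factor available to efficient learners is exactly $\sum_{j<T}\gamma^{2j}$. We leave open whether, for a general class, a policy in $\bar\Pi$ attaining this factor can be found with regression calls and time polynomial in $k$. The exact constant for other subquadratic losses also remains open.

---

# Supplementary Material

## A. Detailed Analysis and Proofs

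### A.1 Proof of Lemma 5.1: the pathwise bound

Write
$$u_t=z_t-y_t,\qquad v_t=z_t-a_t,\qquad e_t=a_t-y_t=u_t-v_t,\qquad q_t=\pi(x_t,z_{t-1})-a_t.$$
Then $v_0=0$ and $\pi(x_t,z_{t-1})-z_t=q_t-v_t$. Condition 1 gives $\|q_t\|\le\gamma\|v_{t-1}\|$.

**Setting (a).** Let $c=\Gamma/(\Gamma-1)$ and $w_{T+1}=0$, and put $\lambda_t=c\gamma^2w_{t+1}$ for $0\le t\le T$. Since $w_t=1+\gamma^2w_{t+1}$, we have $\lambda_t=c(w_t-1)\in[0,\Gamma]$ for $t\ge1$. Also $\lambda_T=0$.

*Claim.* For any vectors $u,v,v',q$ with $\|q\|\le\gamma\|v'\|$,

$$\|u\|^2+2w_t\langle u,q-v\rangle\le\Gamma\|u-v\|^2+\lambda_{t-1}\|v'\|^2-\lambda_t\|v\|^2. \tag{6}$$

To prove the claim, first apply Young's inequality:
$$2w_t\langle u,q\rangle\le\frac{w_t}{c}\|u\|^2+cw_t\|q\|^2\le\frac{w_t}c\|u\|^2+\lambda_{t-1}\|v'\|^2.$$
Next, use $\Gamma-1=\Gamma/c$ and $\Gamma+c=c\Gamma$. Comparing coefficients gives the identity
$$\Gamma\|u-v\|^2-\Big(1+\frac{w_t}c\Big)\|u\|^2+2w_t\langle u,v\rangle-c(w_t-1)\|v\|^2=\frac{\Gamma-w_t}{c}\,\|u-cv\|^2.$$
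The right side is nonnegative because $w_t\le\Gamma$. The two displays together give (6).

Now apply (6) with $(u,v,v',q)=(u_t,v_t,v_{t-1},q_t)$. Its left side is $\phi^\pi_t(z_{t-1},z_t)$. Summing over $t$ cancels the $\lambda$ terms and leaves $\Gamma\sum_t\|e_t\|^2$.

**Setting (b).** Put $\Phi(u)=\psi(\|u\|^2)$. Fix $t$ and drop that subscript, so that $g=g_t(z_t)$ is a subgradient of $\Phi$ at $u$. The function $\psi$ is concave with $\psi(0)=0$, hence subadditive. Therefore
$$\Phi(u+e)+\Phi(u-e)\le2\psi(\|u\|^2+\|e\|^2)\le2\Phi(u)+2\Phi(e).$$
Apply the subgradient inequality at $u$ to the points $u+e$, $q/\gamma$ and $e$. Using the last display and $\|q/\gamma\|\le\|v_{t-1}\|$, we get
$$\begin{aligned}
\langle g,e\rangle&\le\Phi(u)+2\Phi(e)-\Phi(v),\\
\langle g,q/\gamma-u\rangle&\le\Phi(v_{t-1})-\Phi(u),\\
\langle g,-v\rangle&\le\Phi(e)-\Phi(u).
\end{aligned}$$
Multiply the first two inequalities by $\gamma/(1-\gamma)$ and add the third. Since $e-u=-v$, this yields
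$$\Phi(u)+\frac{\langle g,q-v\rangle}{1-\gamma}\le\frac{1+\gamma}{1-\gamma}\Phi(e)+\frac\gamma{1-\gamma}\big(\Phi(v_{t-1})-\Phi(v_t)\big).$$
The left side is $\phi^\pi_t(z_{t-1},z_t)$. Sum over $t$, and use $\Phi(v_0)=0\le\Phi(v_T)$. ∎

### A.2 Proof of Lemma 5.2: comparing the potential with the loss

Let $\rho=R/(6B)=\varepsilon/(6WL)$. Round each roll-out action $a_t$ to a point $z_t\in G$ within distance $\rho$, and keep $z_0=a_0$. Then $\|\pi(x_t,z_{t-1})-z_t\|\le(1+\gamma)\rho\le2\rho$, so
$$\phi^\pi_t(z_{t-1},z_t)\ge\ell_t(a_t)-L\rho-2WL\rho\ge\ell_t(a_t)-\varepsilon/2.$$
The point masses along this path form an element of $\mathcal M$ with zero entropy. Hence $\Psi(\pi)\ge J(\pi)$.

For the upper bound, realize any $\mu\in\mathcal M$ by a random path and apply Lemma 5.1 to each realization. The entropy term contributes at most $\tau\log M^2=\varepsilon/2$. Hence $\Psi(\pi)\le CJ(\pi)+\varepsilon$. ∎

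### A.3 Proof of Theorem 5.3: policy improvement

Write $d=\hat\pi(s)-\pi(s)$ and $g=g_t(z')$. Expanding the square in the risk gives

$$\mathcal R_\pi(\hat\pi)-\mathcal R_\pi(\pi)=\mathbb E^\pi\Big[w_t\langle g,d\rangle+\frac{w_t}{2\eta}\|d\|^2\Big]. \tag{7}$$

The first term inside the expectation has absolute value at most $WLR=B\varepsilon$. The second lies in $[0,\varepsilon]$.

**Proof of (3).** Fix $\omega$ and let $\mu=\mu^\pi$. Every entry of $\mu$ is positive. Otherwise, moving toward the uniform tuple in $\mathcal M$ would increase the entropy at an infinite rate and change the linear term at a finite rate. So $F_\omega(\pi,\cdot)$ is differentiable at $\mu$.

For any $\nu\in\mathcal M$,
$$\mathrm{Ent}(\nu_t)=\mathrm{Ent}(\mu_t)+\langle\nabla\mathrm{Ent}(\mu_t),\nu_t-\mu_t\rangle-\mathrm{KL}(\nu_t\|\mu_t).$$
First-order optimality of $\mu$ therefore gives

$$F_\omega(\pi,\nu)\le F_\omega(\pi,\mu)-\frac\tau T\sum_t\mathrm{KL}(\nu_t\|\mu_t). \tag{8}$$

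Let $f_t(z,z')=w_t\langle g,d\rangle$, so that $\phi^{\pi'}_t=\phi^\pi_t+\beta f_t$. Combine (8) with the Gibbs inequality $\mathbb E_\nu h-\mathrm{KL}(\nu\|\mu)\le\log\mathbb E_\mu e^h$. This gives
$$F_\omega(\pi',\nu)\le F_\omega(\pi,\mu)+\frac\tau T\sum_t\log\mathbb E_{\mu_t}e^{\beta f_t/\tau}.$$

The exponent has absolute value at most $\beta_0B\varepsilon/\tau=1/B\le1$. For $|h|\le1$ we have $e^h\le1+h+h^2$, and so $\log\mathbb Ee^h\le\mathbb E[h+h^2]$. Also $f_t^2\le WL^2w_t\|d\|^2$. Maximizing over $\nu$ and averaging over $\omega$, we obtain
$$\Psi(\pi')-\Psi(\pi)\le\beta\,\mathbb E^\pi\Big[w_t\langle g,d\rangle+\frac{\beta WL^2}{\tau}\,w_t\|d\|^2\Big].$$
Our parameters satisfy $\beta_0WL^2/\tau=\varepsilon/(WR^2)=1/(2\eta)$. Comparison with (7) proves (3).

**Proof of (4).** Let $\pi^\circ=\sum_ip_i\pi^{(i)}$ be any convex combination of members of $\Pi$. Averaging (7) over these members gives
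$$\begin{aligned}
\inf_\Pi\mathcal R_\pi-\mathcal R_\pi(\pi)
&\le\mathbb E^\pi\big[w_t\langle g,\pi^\circ(s)-\pi(s)\rangle\big]+\varepsilon\\
&=\mathbb E_\omega\big[F_\omega(\pi^\circ,\mu^\pi)-F_\omega(\pi,\mu^\pi)\big]+\varepsilon\\
&\le\Psi(\pi^\circ)-\Psi(\pi)+\varepsilon.
\end{aligned}$$
Take the infimum over $\pi^\circ$. ∎

### A.4 Proof of Corollary 5.4: convergence

Inequalities (3) and (4) give $\Psi(\pi_n)-\Psi(\pi_{n-1})\le-\beta_0E_{n-1}$, which is the stated recursion.

Changing the policy changes each $\phi_t$ by at most $B\varepsilon$. Hence $E_0\le B\varepsilon$, and $E_N\le e^{-\beta_0N}B\varepsilon\le\varepsilon$. By Lemma 5.2,
$$J(\pi_N)\le\Psi(\pi_N)\le\Psi^*+2\varepsilon+\varepsilon_{\rm reg}\le CJ^*+3\varepsilon+\varepsilon_{\rm reg}.$$

For the sample bound, condition on the earlier rounds. The integrand of (7) lies in $[-2B\varepsilon,2B\varepsilon]$. By Hoeffding's inequality, its mean over $m$ examples deviates from its expectation by more than $\varepsilon/2$ with probability at most $2e^{-m/(32B^2)}$. Empirical least squares minimizes this mean. A union bound over policies and rounds finishes the proof. ∎

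*Remark.* The maximizer $\mu^\pi$ need not be computed exactly. Suppose $\nu\in\mathcal M$ has objective value within $\tau/(32B^2)$ of the maximum. By (8) and Pinsker's inequality, its time-averaged total variation distance from $\mu^\pi$ is at most $1/(8B)$. Sampling from $\nu$ then changes (7) by at most $\varepsilon/2$, and so adds at most $\varepsilon$ to $\varepsilon_{\rm reg}$.

### A.5 Proof of Proposition 5.5: stacked predictors

Fix $\pi\in\Pi$ with roll-out $a_{1:T}$. Let $\bar{\mathbb E}$ average over $\omega$ and a uniform $t$. Define
$$d^n_t=\pi(x_t,z^{n-1}_{t-1})-z^n_t,\qquad I_n=2\bar{\mathbb E}\big[w_t\langle z^n_t-y_t,d^n_t\rangle\big],\qquad V_n=\bar{\mathbb E}\big[\lambda_t\|z^n_t-a_t\|^2\big].$$

Apply (6) with
$$u=z^n_t-y_t,\qquad v=z^n_t-a_t,\qquad v'=z^{n-1}_{t-1}-a_{t-1},\qquad q=\pi(x_t,z^{n-1}_{t-1})-a_t.$$
Since $z^{n-1}_0=a_0$ and $\lambda_T=0$, averaging gives
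$$J(z^n)+I_n\le\Gamma J(\pi)+V_{n-1}-V_n.$$

For $\alpha\in(0,1]$, the policy $(1-\alpha)\hat\pi_n+\alpha\pi$ belongs to $\Pi$. Near-optimality of $\hat\pi_n$ thus implies $-\varepsilon_{\rm reg}\le\alpha I_n+\alpha^2\Gamma R^2$. All risks lie in $[0,\Gamma R^2]$, so we may assume $\varepsilon_{\rm reg}\le\Gamma R^2$. Optimizing over $\alpha$ gives $I_n\ge-2R\sqrt{\Gamma\varepsilon_{\rm reg}}$.

Sum over $n$, use $0\le V_n\le\Gamma R^2$, and take the infimum over $\pi$. ∎

### A.6 Proof of Theorem 5.6: the oracle lower bound

The good policy pays to store a sign at the first step and uses it at the second. Each step, taken alone, is independent of the demonstrations.

**Instance.** Draw independent uniform functions $\xi_1,\dots,\xi_K,\zeta_1,\dots,\zeta_K:[K]\to\{\pm1\}$, and independent uniform indices $i^*,j^*\in[K]$. Put $b=\xi_{i^*}\zeta_{j^*}$. A demonstration draws $r\in[K]$ uniformly and sets
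$$a_0=0,\qquad x_t=(t,r),\qquad y_1=0,\qquad y_t=\gamma^{t-1}b(r)\quad(t\ge2).$$
With $\sigma=(\Gamma-1)/\Gamma$, the policies, in lexicographic order, are
$$\pi_{ij}((t,r),a)=\begin{cases}\sigma\,\xi_i(r)&t=1,\\ \gamma\,\zeta_j(r)\,a&t=2,\\ \gamma a&t\ge3.\end{cases}$$
They satisfy Condition 1, and
$$TJ(\pi_{i^*j^*})=\sigma^2+(\Gamma-1)(1-\sigma)^2=\frac{\Gamma-1}{\Gamma}=Tv.$$
Any oracle objective has the form $Q_1(\xi_i)+Q_2(\zeta_j)+\text{const}$. The oracle therefore selects the two indices separately.

**Two auxiliary runs.** Run A uses the same demonstrations and random coins as the true run, but its oracle never uses $\zeta_{j^*}$. It minimizes only over $j\ne j^*$, and it substitutes the constant function $1$ for $\zeta_{j^*}$ if that index is named. Run B treats $\xi_{i^*}$ in the same way.

Conditionally on $\big((\xi_i)_i,\,i^*,\,j^*,\,(\zeta_j)_{j\ne j^*}\big)$, the function $b$ is uniform. The transcript of Run A is determined by $(\xi_i)_i$, $j^*$, $(\zeta_j)_{j\ne j^*}$, $b$, the sampled contexts and the coins. It is therefore independent of $i^*$. So $i^*$ occurs as the first index of an answer in Run A with probability at most $N/K$. Symmetrically, $j^*$ occurs as a second index in Run B with probability at most $N/K$.

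Consider the earliest call in the true run whose answer has first index $i^*$ or second index $j^*$. All three runs agree before that call, so they submit the same query. If the true answer has first index $i^*$, so does the answer in Run A. If it has second index $j^*$, so does the answer in Run B. Hence such a call exists with probability at most $2N/K$. When there is none, the true run equals Run A.

**Loss.** Run A depends on $b$ only through its $m$ demonstrations. A fresh $r$ is absent from them with probability at least $1-m/K$. In that case $b(r)$ is a uniform sign independent of the predictions, so the expected loss at each time $t\ge2$ is at least $\gamma^{2(t-1)}$.

Losses are at most $4$. The true run therefore satisfies
$$\mathbb E\,J(\text{output})\ge\Big(1-\frac mK\Big)\frac{\Gamma-1}T-\frac{8N}K\ge\Gamma v-\frac{m+8N}K.$$
This bound is an average over instances, so it holds for some fixed instance. ∎

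**Other losses.** Use the same construction with $\sigma=1$. For a subquadratic loss, the planted policy has loss $\psi(1)/T$. Convexity and symmetry give $\frac12(\Phi(a-y)+\Phi(a+y))\ge\Phi(y)$, and concavity gives $\psi(\gamma^{2j})\ge\gamma^{2j}\psi(1)$. Losses are at most $\psi(4)\le4\psi(1)$. The learner's expected loss is thus at least
$$\psi(1)\Big(\frac{\Gamma-1}T-\frac{m+8N}K\Big).$$
If instead $\ell_1\equiv0$ and the later losses are squared, the planted policy has zero loss and the bound on the learner is unchanged. This proves both claims of the remark in Section 5.4.

### A.7 Proof of Theorem 5.7: the computational lower bound

Deriving hardness of learning from pseudorandom functions is classical (Valiant, 1984; Goldreich et al., 1986). To obtain the exact constant, we must embed the function in a policy with almost no loss in the Lipschitz constant. We use two published results.

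- **Pseudorandom functions** (Håstad et al., 1999; Goldreich et al., 1986). Suppose one-way functions exist, and let $p$ be a fixed power of two. Then there is a polynomial-time family $f_\kappa:\{0,1\}^n\to[p]$, with keys $\kappa\in\{0,1\}^n$, such that no polynomial-time oracle algorithm distinguishes $f_\kappa$ with a uniform key from a uniform random function with non-negligible advantage.
- **List decoding** (Guruswami & Sudan, 1999). Given $P\subset\mathbb F_q^2$, one can list, in time polynomial in $q$, all polynomials of degree less than $n\le q$ whose graphs contain more than $\sqrt{n|P|}$ points of $P$.

**Encoding keys as actions.** Let $p$ be a large constant power of two, and put $\theta=1/p$. Let $q$ be the least power of four with $q\ge64np^6$. Take $\mathcal A$ to be the unit ball of the real space with coordinates indexed by $\mathbb F_q^2$.

Regard a key $\kappa$ as the coefficient vector of a polynomial over $\mathbb F_q$. Let $c_\kappa$ be $q^{-1/2}$ times the indicator vector of its graph. These are unit vectors, and $0\le\langle c_\kappa,c_{\kappa'}\rangle\le n/q$ for distinct keys.

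Fix distinct coordinate vectors $\mathbf e_1,\dots,\mathbf e_p$. For $r\in\{0,1\}^n$, define $h(r,a)=\sum_{j=1}^ph_j(r,a)\mathbf e_j$, where
$$h_j(r,a)=\frac1{1+\theta}\max\Big(\{0\}\cup\{\langle a,c_\kappa\rangle-\theta:\ f_\kappa(r)=j\}\Big).$$

**The map $h$ is 1-Lipschitz in $a$.** Fix $a,a'$. For each $j$ with $h_j(r,a)\ne h_j(r,a')$, let $\kappa_j$ be a key attaining the larger of the two values. Then
$$|h_j(r,a)-h_j(r,a')|\le\frac{|\langle a-a',c_{\kappa_j}\rangle|}{1+\theta}.$$
These keys are distinct because $f_{\kappa_j}(r)=j$. The Gram matrix of their vectors thus has norm at most $1+pn/q\le1+\theta$. Summing squares gives $\|h(r,a)-h(r,a')\|\le\|a-a'\|$. Since $h(r,0)=0$, the map sends $\mathcal A$ into $\mathcal A$.

**The map $h$ is computable in polynomial time.** Given $a\in\mathcal A$, let $P$ be the set of coordinates at which $a$ exceeds $\theta/(2\sqrt q)$. Then $|P|\le4q/\theta^2$.

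If the graph of $\kappa$ contains $A$ points of $P$, Cauchy–Schwarz gives $\langle a,c_\kappa\rangle\le\theta/2+\sqrt{A/q}$. Thus $\langle a,c_\kappa\rangle>\theta$ forces
$$A>\frac{q\theta^2}4\ge\frac{2\sqrt{nq}}\theta\ge\sqrt{n|P|}.$$
List decoding therefore finds every key that can contribute to $h(r,a)$, and we evaluate $f_\kappa(r)$ for each of them.

**The class.** For $u\in\mathcal A$, define
$$\pi_u((1,r),a)=u,\qquad\pi_u((2,r),a)=\gamma h(r,a),\qquad\pi_u((t,r),a)=\gamma a\quad(t\ge3).$$
The class $\Pi_n=\{\pi_u:u\in\mathcal A\}$ is convex and satisfies Condition 1. Its description contains no secret. In weighted least squares, only the examples with $t=1$ involve $u$. A minimizer is the projection of their weighted mean target onto $\mathcal A$, which is computable to any precision in polynomial time. This proves property 1.

**A good policy exists.** For a key $\kappa$, generate a demonstration by drawing $r$ uniformly and setting
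$$a_0=y_1=0,\qquad x_t=(t,r),\qquad y_t=\gamma^{t-1}\mathbf e_{f_\kappa(r)}\quad(t\ge2).$$
Let $\sigma=(\Gamma-1)/\Gamma$, take $p$ large enough that $\theta<\sigma$, and put $u=\sigma c_\kappa$. Every other key $\kappa'$ has $\langle u,c_{\kappa'}\rangle\le n/q\le\theta$. So $h(r,u)=\frac{\sigma-\theta}{1+\theta}\mathbf e_{f_\kappa(r)}$, and for every key,
$$TJ^*\le U_p:=\sigma^2+(\Gamma-1)\Big(1-\frac{\sigma-\theta}{1+\theta}\Big)^2.$$
As $p\to\infty$, $U_p$ tends to $(\Gamma-1)/\Gamma$.

**Efficient learners cannot match it.** First replace $f_\kappa$ by a uniform random function. A learner that sees polynomially many demonstrations has seen a fresh $r$ with probability $o(1)$. On an unseen $r$, its expected loss at time $t\ge2$ is at least the variance of $y_t$, namely $\gamma^{2(t-1)}(1-1/p)$. Hence

$$T\,\mathbb E\,J(\text{output})\ge(\Gamma-1)(1-1/p)-o(1). \tag{9}$$

Consider the test that uses its function oracle to generate demonstrations, runs the learner, and evaluates the output on a fresh demonstration. It accepts with probability equal to a quarter of the average loss, computed to $n$ bits. This test runs in polynomial time. By pseudorandomness, (9) also holds for $f_\kappa$ on average over keys, and hence for some key.

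Since $C'<\Gamma$, we can fix $p$ so large that
$$\varepsilon:=\frac{(\Gamma-1)(1-1/p)-C'U_p}{2T}>0.$$
For all large $n$, some key then gives $\mathbb E\,J(\text{output})>C'J^*+\varepsilon$. This proves property 2. ∎
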